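# A Short Convergence Proof for the Inexact ADMM of Yue, Yang, Wang and Yuan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yue, Yang, Wang and Yuan introduced an inexact alternating direction method of multipliers (ADMM) for linearly constrained problems whose objective is a least-squares term plus a convex function. At each iteration, the residual of a warm-started linear system is reduced by a fixed factor $\sigma$. We give a short, self-contained proof of their convergence theorem. The hypotheses are theirs: the constraint matrix of the least-squares variable has full column rank, a primal-dual solution exists, the second subproblem is solved exactly, and $\sigma$ lies below an explicit threshold. The proof adds one identity to one inequality. The error terms cancel, leaving a Lyapunov function that decreases for their whole range of $\sigma$. No auxiliary parameter, unrolled recursion or double sum is needed. Their results on the convergence of the iterates and their $\mathcal O(1/t)$ rates follow from the same two relations.

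**Keywords:** Convex programming; Alternating direction method of multipliers; Inexactness criterion; Lyapunov function; LASSO; Convergence

## 1 Introduction

We revisit the convergence of an inexact version of the alternating direction method of multipliers (ADMM) that was designed in [15] for big datasets. The ADMM goes back to [6, 7], and a survey can be found in [1]. The model is

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f(x):=\tfrac12\|Qx-q\|^2, \tag{1.1}$$

where $Q\in\mathbb R^{p\times n}$, $A\in\mathbb R^{\ell\times n}$, $B\in\mathbb R^{\ell\times m}$, $q\in\mathbb R^p$, $b\in\mathbb R^\ell$, and $g$ is closed, proper and convex. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The LASSO is the case $A=I$, $B=-I$, $b=0$ and $g=\tau\|\cdot\|_1$.

Throughout the paper, $A$ has full column rank and (1.1) has a primal-dual solution, that is, a solution of (3.1) below. When $g$ is real-valued, as in [15], the latter holds as soon as (1.1) has a minimizer, because the constraints are linear [13, Corollary 28.2.2].

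For (1.1), the $x$-subproblem of the ADMM is a linear system, which is often too large to be solved exactly. It is classical that summable errors are harmless [3]; see [14] for a recent use of summable tolerances and [4] for relative-error criteria. The criterion of [15] is of a different kind. The inner solver starts from its previous output and stops once its residual has been reduced by a fixed factor $\sigma$. The main result of that paper, [15, Theorem 3.4], says that for $\sigma$ below an explicit threshold, the inner residuals and the constraint violation tend to zero and the objective values tend to the optimal value.

The proof in [15] starts from a variational inequality in which the inner residual appears in a cross term. The recursion for the residual is unrolled and inserted into this term. The products are split by Young's inequality with an auxiliary parameter $\mu$, and the resulting double sums are rearranged. A separate $\varepsilon$-argument shows that the residual vanishes, and bounds on the iterates are then used to treat the objective values. The criterion was carried over to parabolic optimal control in [8]. The preprint of that paper likewise works with a variational inequality, the residual recursion and the parameter $\mu$. These are the closest analyses known to us.

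Our proof rests on three observations.

1. In the Douglas–Rachford variable, one outer step satisfies an exact identity. After completing a square, the inexactness enters this identity only as half the squared residual (Proposition 3.1).
2. If the residual recursion is squared instead of unrolled, it pays for exactly this term (Proposition 3.2). The sum of the two relations is a descent inequality, and the threshold of [15] is the condition that its coefficient be positive.
3. The terms dissipated in this inequality control $f$ and $g$ separately. Hence the objective values converge without any appeal to boundedness of the iterates (Theorem 3.3).

Several ingredients are borrowed. The Douglas–Rachford variable comes from [3, 5]. For zero residuals, Proposition 3.1 is a form of the familiar contraction property of the ADMM; compare [1, Appendix A] and [9]. The residual recursion (3.9) is essentially [15, (3.8)], and we reprove it. Putting the state of a warm-started inner solver into a Lyapunov function is also a known idea, used for other algorithms in [2, 10]. Coupled recursions for inner and outer errors appear in [11], for a Douglas–Rachford iteration whose exact map is a contraction. Our contribution is the particular combination that covers the full theorem of [15]. No result of these papers is used in the proofs.

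Section 2 recalls the algorithm. Section 3 proves the convergence theorem, which is complete by the end of Section 3.3, and then treats the iterates. Section 4 derives the convergence rates, and Section 5 concludes.

## 2 Algorithm

Fix a penalty parameter $\beta>0$. With

$$h^k:=Q^Tq+A^T\big(\lambda^k-\beta(By^k-b)\big),$$

the exact $x$-subproblem of the ADMM is $(Q^TQ+\beta A^TA)x=h^k$. In [15], it is reduced to a $p\times p$ system in a variable $\eta$, whose residual is

$$e_k(\eta):=Q(\beta A^TA)^{-1}\big(h^k-Q^T\eta\big)-\eta. \tag{2.1}$$

The reduction factor $\sigma$ is required to satisfy

$$0<\sigma<\frac{\sqrt2}{\sqrt2+\gamma},\qquad\text{where}\quad \gamma:=\frac{\|Q(A^TA)^{-1}A^T\|}{\sqrt\beta}. \tag{2.2}$$

This is condition (2.10) of [15].

**Algorithm 1 (InADMM, [15]).** Choose $(\eta^0,y^0,\lambda^0)\in\mathbb R^p\times\mathbb R^m\times\mathbb R^\ell$, $\beta>0$ and $\sigma$ satisfying (2.2). For $k=0,1,\dots$, find $\eta^{k+1}$ such that

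$$\|e_k(\eta^{k+1})\|\le\sigma\|e_k(\eta^k)\|, \tag{2.3}$$

and set

$$x^{k+1}=(\beta A^TA)^{-1}\big(h^k-Q^T\eta^{k+1}\big), \tag{2.4a}$$

$$y^{k+1}\in\arg\min_y\Big\{g(y)-(\lambda^k)^TBy+\tfrac\beta2\|Ax^{k+1}+By-b\|^2\Big\}, \tag{2.4b}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b). \tag{2.4c}$$

As in [15], the minimum in (2.4b) is assumed to be attained. Nothing is assumed about the inner solver beyond (2.3).

## 3 Convergence analysis

### 3.1 Preliminaries

Let $\Omega^\star$ be the set of primal-dual solutions, that is, of the points $w^\star=(x^\star,y^\star,\lambda^\star)$ with

$$A^T\lambda^\star=Q^T(Qx^\star-q),\qquad Ax^\star+By^\star=b,\qquad B^T\lambda^\star\in\partial g(y^\star). \tag{3.1}$$

This is the solution set of the variational inequality [15, (3.2)]. We use the two constants

$$c:=\frac1{2(1-\sigma)},\qquad \theta:=\frac{\sigma^2\gamma^2}{2(1-\sigma)^2}.$$

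Condition (2.2) says exactly that $0<\sigma<1$ and $\theta<1$.

Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$ turns the penalty parameter into $1$. It does not change $x^k$, $y^k$, $\eta^k$, $e_k$ or $\gamma$. Our theorems are stated for every $\beta>0$ and are invariant under this substitution. **In all other statements and in all proofs, we therefore take $\beta=1$.**

### 3.2 Optimality

For the sequence generated by the InADMM, put

$$r^k:=e_k(\eta^{k+1}),\qquad z^k:=\lambda^k+By^k,\qquad d_k:=\|z^k-z^{k+1}\|,\qquad \bar\lambda^k:=\lambda^k-(Ax^{k+1}+By^k-b).$$

By (2.1) and (2.4a), we have $r^k=Qx^{k+1}-\eta^{k+1}$. Multiplying (2.4a) by $A^TA$ gives $A^T\bar\lambda^k=Q^T(\eta^{k+1}-q)$. Together with (2.4b) and (2.4c), this yields, for $k\ge0$,

$$A^T\bar\lambda^k=Q^T(Qx^{k+1}-q-r^k),\qquad B^T\lambda^{k+1}\in\partial g(y^{k+1}),\qquad z^{k+1}=\lambda^k-Ax^{k+1}+b. \tag{3.2}$$

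Since $\partial g$ is monotone,

$$(\lambda^k-\lambda^j)^TB(y^k-y^j)\ge0\qquad\text{for all } j,k\ge1. \tag{3.3}$$

Taking $j=k+1$ and expanding the squares, we obtain, for $k\ge1$,

$$\|(\lambda^k-\lambda^{k+1})-B(y^k-y^{k+1})\|^2\le\|\lambda^k-\lambda^{k+1}\|^2+\|B(y^k-y^{k+1})\|^2\le d_k^2. \tag{3.4}$$

### 3.3 Convergence

The first proposition describes one outer step.

**Proposition 3.1.** *Let $w^\star$ satisfy the two linear equations in (3.1). Put $z^\star:=\lambda^\star+By^\star$ and*

$$\phi_k:=\big\|Q(x^{k+1}-x^\star)-\tfrac12r^k\big\|^2,\qquad \psi_k:=(\lambda^k-\lambda^\star)^TB(y^k-y^\star).$$

*Then, for all $k\ge0$,*

$$\|z^{k+1}-z^\star\|^2+d_k^2+2\phi_k+2\psi_k=\|z^k-z^\star\|^2+\tfrac12\|r^k\|^2. \tag{3.5}$$

*Proof.* For any $(y,\lambda)$, let $z=\lambda+By$ and

$$a=Ax^{k+1}+By-b,\qquad v=B(y^k-y),\qquad \xi=\lambda^k-\lambda.$$

Then $z^k-z=\xi+v$ and $\bar\lambda^k-\lambda=\xi-a-v$. By (3.2), we also have $z^{k+1}-z=\xi-a$, and so $z^k-z^{k+1}=a+v$. Expanding the squares gives

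$$\|z^k-z\|^2-\|z^{k+1}-z\|^2-d_k^2=2\xi^Tv+2a^T(\bar\lambda^k-\lambda). \tag{3.6}$$

Now take $(y,\lambda)=(y^\star,\lambda^\star)$. Then $\xi^Tv=\psi_k$ and $a=A(x^{k+1}-x^\star)$. By the first equations of (3.1) and (3.2),

$$a^T(\bar\lambda^k-\lambda^\star)=\big(Q(x^{k+1}-x^\star)\big)^T\big(Q(x^{k+1}-x^\star)-r^k\big)=\phi_k-\tfrac14\|r^k\|^2. \tag{3.7}$$

Substituting this into (3.6) proves (3.5). □

The only unfavorable term in (3.5) is $\frac12\|r^k\|^2$. The inexactness criterion produces the same term on the other side.

**Proposition 3.2.** *For all $k\ge1$,*

$$c\|r^{k+1}\|^2+\tfrac12\|r^k\|^2\le c\|r^k\|^2+\theta d_k^2. \tag{3.8}$$

*Proof.* By (2.1) and the definition of $h^k$,

$$e_{k+1}(\eta^{k+1})=r^k-Q(A^TA)^{-1}A^T\big[(\lambda^k-\lambda^{k+1})-B(y^k-y^{k+1})\big].$$

Hence (2.3) and (3.4) give

$$\|r^{k+1}\|\le\sigma\|r^k\|+\sigma\gamma d_k=\sigma\|r^k\|+(1-\sigma)\sqrt{2\theta}\,d_k. \tag{3.9}$$

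The right-hand side is a convex combination, so $\|r^{k+1}\|^2\le\sigma\|r^k\|^2+2(1-\sigma)\theta d_k^2$. Multiply by $c$ and use $c\sigma=c-\frac12$. □

We can now prove [15, Theorem 3.4].

**Theorem 3.3.** *Suppose that $A$ has full column rank and $\Omega^\star\neq\emptyset$. Let $(\eta^k,x^k,y^k,\lambda^k)$ be generated by the InADMM, with any $\beta>0$ and any $\sigma$ satisfying (2.2). Then, as $k\to\infty$:*

*(1) $\|e_k(\eta^{k+1})\|\to0$ and $\|B(y^k-y^{k+1})\|\to0$;*

*(2) $\|Ax^{k+1}+By^{k+1}-b\|\to0$, and $f(x^k)+g(y^k)\to f(x^\star)+g(y^\star)$ for every $w^\star\in\Omega^\star$.*

*Proof.* Fix $w^\star\in\Omega^\star$ and let $V_k:=\|z^k-z^\star\|^2+c\|r^k\|^2$. Adding (3.5) and (3.8), we get

$$V_{k+1}+(1-\theta)d_k^2+2\phi_k+2\psi_k\le V_k\qquad(k\ge1). \tag{3.10}$$

The subgradient inequalities for $g$ at $y^\star$ and at $y^k$ give

$$0\le g(y^k)-g(y^\star)-(\lambda^\star)^TB(y^k-y^\star)\le\psi_k\qquad(k\ge1). \tag{3.11}$$

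Since $\theta<1$, every term in (3.10) is nonnegative. Thus $d_k^2$, $\phi_k$ and $\psi_k$ are summable. Summing (3.8) shows that $\|r^k\|^2$ is summable too. In particular, all four sequences tend to zero.

By (3.4), both $B(y^k-y^{k+1})$ and $\lambda^k-\lambda^{k+1}=Ax^{k+1}+By^{k+1}-b$ tend to zero. This proves (1) and the first half of (2).

From $\phi_k\to0$ and $r^k\to0$ we get $Qx^k\to Qx^\star$, and hence $f(x^k)\to f(x^\star)$. Finally, (3.1) gives

$$(\lambda^\star)^TB(y^k-y^\star)=(\lambda^\star)^T(Ax^k+By^k-b)-(Qx^\star-q)^TQ(x^k-x^\star)\to0,$$

so $g(y^k)\to g(y^\star)$ by (3.11). □

### 3.4 More discussions

In [15, Theorem 3.5 and Corollary 3.6], convergence of the iterates is proved when $B$ has full column rank, and convergence of $(x^k,By^k,\lambda^k)$ when $g$ has bounded level sets. Both results follow from (3.10) by the usual argument of Opial [12]. Convergence of $(x^k,By^k,\lambda^k)$ in fact needs neither assumption.

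**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, the sequences $\{x^k\}$, $\{By^k\}$ and $\{\lambda^k\}$ converge. Let $x^\infty=\lim x^k$ and $\lambda^\infty=\lim\lambda^k$. Every cluster point $y^\infty$ of $\{y^k\}$ satisfies $By^k\to By^\infty$ and $(x^\infty,y^\infty,\lambda^\infty)\in\Omega^\star$. Such a cluster point exists if $g$ has bounded level sets. If $B$ has full column rank, then $\{y^k\}$ converges.*

*Proof.* Whenever $\psi_k\ge0$, we have

$$\|\lambda^k-\lambda^\star\|^2+\|B(y^k-y^\star)\|^2=\|z^k-z^\star\|^2-2\psi_k\le V_k. \tag{3.12}$$

So $\{\lambda^k\}$ and $\{By^k\}$ are bounded, by (3.10). The range of $B$ is closed, so along a subsequence we have $\lambda^{k_j}\to\lambda^\infty$ and $By^{k_j}\to B\tilde y$ for some $\tilde y$. Since $Ax^k+By^k\to b$ and $A$ is injective, $x^{k_j}$ tends to a point $x^\infty$ with $Ax^\infty+B\tilde y=b$.

Next, $\bar\lambda^{k-1}-\lambda^k=B(y^k-y^{k-1})\to0$. Passing to the limit in (3.2) therefore gives $A^T\lambda^\infty=Q^T(Qx^\infty-q)$. Passing to the limit in (3.3) gives $(\lambda^k-\lambda^\infty)^TB(y^k-\tilde y)\ge0$ for every $k\ge1$.

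Thus (3.10) and (3.12) hold with $(x^\infty,\tilde y,\lambda^\infty)$ in place of $w^\star$, and with $\psi_k\ge0$. The corresponding sequence $V_k$ is nonincreasing and tends to zero along $\{k_j\}$, so it tends to zero. Hence $\lambda^k\to\lambda^\infty$ and $By^k\to B\tilde y$, and consequently $x^k\to x^\infty$.

A cluster point $y^\infty$ of $\{y^k\}$ satisfies $By^\infty=B\tilde y$. It also satisfies $B^T\lambda^\infty\in\partial g(y^\infty)$, because the graph of $\partial g$ is closed. This proves (3.1) for $(x^\infty,y^\infty,\lambda^\infty)$. If $g$ has bounded level sets, then $\{y^k\}$ is bounded, since $g(y^k)$ converges to a finite limit. If $B$ is injective, then $y^k\to\tilde y$. □

## 4 Worst-case convergence rate

The rates in [15, Section 4] come from keeping the reference point in (3.6) arbitrary. For $w=(x,y,\lambda)$, write

$$u=(y,\lambda),\qquad \|u\|_{\mathcal M}^2=\beta\|By\|^2+\tfrac1\beta\|\lambda\|^2,\qquad F(w)=\begin{pmatrix}Q^T(Qx-q)-A^T\lambda\\-B^T\lambda\\Ax+By-b\end{pmatrix}.$$

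As in [9, 15], let $\bar w^k:=\big(x^{k+1},\,y^{k+1},\,\lambda^k-\beta(Ax^{k+1}+By^k-b)\big)$. For $w$ with $g(y)<\infty$, put

$$G_k(w):=g(y^{k+1})-g(y)+(\bar w^k-w)^TF(w),\qquad R(w):=\|u^1-u\|_{\mathcal M}^2+c\|e_1(\eta^2)\|^2.$$

These two quantities, and $\|u\|_{\mathcal M}$, are unchanged by the scaling of Section 3.1.

**Proposition 4.1.** *For every $w$ with $g(y)<\infty$ and every $t\ge1$,*

$$2\sum_{k=1}^tG_k(w)+(1-\theta)\sum_{k=1}^td_k^2\le R(w). \tag{4.1}$$

*Proof.* For every $k$, we have $\|z^k-z\|^2=\|u^k-u\|_{\mathcal M}^2+2(\lambda^k-\lambda)^TB(y^k-y)$. Hence (3.6) can be written as

$$\|u^k-u\|_{\mathcal M}^2-\|u^{k+1}-u\|_{\mathcal M}^2-d_k^2=2(\lambda^{k+1}-\lambda)^TB(y^{k+1}-y)+2a^T(\bar\lambda^k-\lambda).$$

The inclusion in (3.2) gives

$$(\lambda^{k+1}-\lambda)^TB(y^{k+1}-y)\ge g(y^{k+1})-g(y)-(y^{k+1}-y)^TB^T\lambda.$$

Write $a=(Ax+By-b)+A(x^{k+1}-x)$, use the first equation of (3.2), and complete the square as in (3.7). This gives

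$$a^T(\bar\lambda^k-\lambda)\ge(\bar\lambda^k-\lambda)^T(Ax+By-b)+(x^{k+1}-x)^T\big(Q^T(Qx-q)-A^T\lambda\big)-\tfrac14\|r^k\|^2.$$

Combining the last three displays, we obtain

$$2G_k(w)+d_k^2\le\|u^k-u\|_{\mathcal M}^2-\|u^{k+1}-u\|_{\mathcal M}^2+\tfrac12\|r^k\|^2.$$

Add (3.8) and sum over $k=1,\dots,t$. □

### 4.1 Ergodic convergence rate

**Theorem 4.2.** *Under the hypotheses of Theorem 3.3, let $\hat w_t=(\hat x_t,\hat y_t,\hat\lambda_t):=\frac1t\sum_{k=1}^t\bar w^k$. For every $t\ge1$ and every $w$ with $g(y)<\infty$,*

$$g(\hat y_t)-g(y)+(\hat w_t-w)^TF(w)\le\frac{R(w)}{2t}.$$

*Proof.* By the convexity of $g$, the left-hand side is at most $\frac1t\sum_{k=1}^tG_k(w)$. Apply (4.1). □

### 4.2 Non-ergodic convergence rate

**Theorem 4.3.** *Under the hypotheses of Theorem 3.3, for every $w^\star\in\Omega^\star$ and every $t\ge1$,*

$$\min_{1\le k\le t}\|u^k-u^{k+1}\|_{\mathcal M}^2\le\frac{R(w^\star)}{(1-\theta)\,t},\qquad \min_{1\le k\le t}\|e_k(\eta^{k+1})\|^2\le\frac{2\|e_1(\eta^2)\|^2}{(1-\sigma)^2\,t^2}+\frac{4\theta R(w^\star)}{(1-\theta)\,t}.$$

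*Proof.* By (3.1), we have $G_k(w^\star)\ge0$. So (4.1) gives $\sum_{k=1}^td_k^2\le R(w^\star)/(1-\theta)$, and the first bound follows from (3.4). Summing (3.9) and applying the Cauchy–Schwarz inequality, we get

$$t\min_{1\le k\le t}\|r^k\|\le\sum_{k=1}^t\|r^k\|\le\frac{\|r^1\|}{1-\sigma}+\sqrt{2\theta}\sum_{k=1}^td_k\le\frac{\|r^1\|}{1-\sigma}+\sqrt{\frac{2\theta\,t\,R(w^\star)}{1-\theta}}.$$

Divide by $t$ and square. □

**Remark 4.4.** Our constants involve $e_1(\eta^2)$ because an arbitrary starting point need not satisfy $B^T\lambda^0\in\partial g(y^0)$. If it does, the proof of (3.9) also gives

$$\|e_1(\eta^2)\|\le\sigma\big(\|e_0(\eta^1)\|+\gamma\|u^0-u^1\|_{\mathcal M}\big).$$

The quantity in parentheses is the one in which the constants of [15, Section 4] are expressed.

## 5 Conclusions

We have reproved the convergence theorem for the InADMM under the hypotheses of [15] and for the whole range (2.2) of the reduction factor. The argument is that the squared distance of the Douglas–Rachford variable to a solution, plus $1/(2(1-\sigma))$ times the squared inner residual, is nonincreasing from the first iterate on. The terms it dissipates give the convergence of the residuals and of the objective values. Propositions 3.1 and 3.2, with the reference point left free, also give the convergence results for the iterates and the $\mathcal O(1/t)$ rates. We have not examined whether the threshold in (2.2) is sharp.

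## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

[2] J. Chen and I. Loris. On starting and stopping criteria for nested primal-dual iterations. arXiv:1806.07677, 2018.

[3] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55:293–318, 1992.

[4] J. Eckstein and W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Mathematical Programming*, 170:417–444, 2018.

[5] D. Gabay. Applications of the method of multipliers to variational inequalities. *Studies in Mathematics and its Applications*, 15:299–331, 1983.

[6] D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Computers and Mathematics with Applications*, 2(1):17–40, 1976.

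[7] R. Glowinski and A. Marrocco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *R.A.I.R.O. Analyse Numérique*, 9(R2):41–76, 1975.

[8] R. Glowinski, Y. Song, X. Yuan, and H. Yue. Application of the alternating direction method of multipliers to control constrained parabolic optimal control problems and beyond. *Annals of Applied Mathematics*, 38(2):115–158, 2022. Preprint by the last three authors: arXiv:2005.01582.

[9] B. S. He and X. M. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 50(2):700–709, 2012.

[10] B. Jensen and T. Valkonen. A nonsmooth primal-dual method with interwoven PDE constraint solver. arXiv:2211.04807, 2022.

[11] M. Maharramov. Curvature recycling Douglas–Rachford splitting: transported quasi-Newton models for expensive smooth proximal subproblems. arXiv:2607.22895, 2026.

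[12] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] H. Song, J. Yang, Y. Yang, and J. Yuan. An inexact alternating direction method of multipliers for constrained parabolic optimal distributed control problems. arXiv:2603.00769, 2026.

[15] H. Yue, Q. Yang, X. Wang, and X. Yuan. Implementing the ADMM to big datasets: a case study of LASSO. Preprint, Optimization Online, August 1, 2017. Published under a longer title in *SIAM Journal on Scientific Computing*, 40(5), 2018. Our theorem and equation references are to the preprint.
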